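\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{secthm}{Theorem}[section]
\newtheorem{seccor}[secthm]{Corollary}
\newtheorem{seclem}[secthm]{Lemma}
\theoremstyle{definition}
\newtheorem{secex}[secthm]{Example}
\newtheorem{secprob}[secthm]{Problem}
\newtheorem{secdefn}[secthm]{Definition}
\newtheorem{secrem}[secthm]{Remark}
\newtheorem{secasm}[secthm]{Assumption}

\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bR}{\mathbb R}
\newcommand{\bT}{\mathbb T}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cZ}{\mathcal Z}
\DeclareMathOperator{\Adj}{Adj}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TV}{TV}

\begin{document}

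\title{Hyperbolicity and Input Privacy under Stochastic Quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stochastic quantizer, helped by Gaussian noise applied only at start-up, is known to hide the initial state of certain unstable linear plants. In this paper, we ask when such a mechanism also hides private inputs that act at arbitrarily late times. The deciding property is a form of hyperbolicity, and stability is not needed. For nonlinear plants with bounded derivatives, additive private inputs, and a Gaussian perturbation of the initial state, we consider a noncausal gain of the linearization. If it is finite, a static stochastic quantizer is $(0,\delta)$ differentially private for all time under every feedback law. Here $\delta$ is proportional to the $\ell_1$ size of the private change, or to its $\ell_2$ size if dither is added. If the gain is infinite, then, for small release error and small start-up noise, no mechanism that releases the state hides changes proportional to its error. For a torus diffeomorphism with small inputs, the gain is finite exactly when the map is structurally stable. For a stabilizable and detectable linear plant with start-up input noise only, private tracking with bounded mean-square error is possible exactly when no eigenvalue lies on the unit circle. Finally, for a volume-preserving torus diffeomorphism, the worst-case privacy loss of a single input that is small relative to the quantization step tends to the probability of a zero Lyapunov exponent.
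\end{abstract}

\section{Introduction}
A plant that reports to a remote fusion center discloses more than its initial state. Its trajectory also records what users do during operation, such as switching on a load or correcting the course of a vehicle. These private inputs can be hidden by exciting the plant with noise forever, but this is often unacceptable or physically impossible. It is preferable to rely on the quantizer that the communication link requires anyway.

Liu, Kawano, and Cao \cite{liu} showed that a stochastic quantizer protects the initial state of a Schur stable linear plant for all time. For a class of unstable plants, they obtained such protection by also applying Gaussian input noise during the first few steps. One might expect this mechanism to be useless against later inputs, because the noise has stopped and the instability amplifies every change without bound. We show that the instability instead keeps the start-up noise available: a late input along an expanding direction can be imitated by an exponentially small change of that noise. Our objective is to determine the plants for which this effect yields differential privacy.

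\smallskip
\subsubsection*{Literature review}
Differential privacy \cite{dwork} of dynamical systems is usually obtained by calibrating output noise to a causal input-output sensitivity. For linear systems this leads to the $H_\infty$ norm and to Gramians \cite{lp,kc}. For nonlinear systems it leads to contraction analysis \cite{leny} and, for the initial state, to incremental output boundedness \cite{riem}. The infinite-horizon sensitivity is infinite for an observable unstable plant, so this route gives no guarantee at a fixed noise level. The paper \cite{stat} lets a random initial state contribute to input privacy, for linear systems on a finite horizon. For the integrator, the lower bounds on private counting \cite{dnpr,huu} exclude bounded error. We are not aware of an earlier necessary and sufficient condition for nonlinear plants.

Our arguments draw on smooth dynamics. Pilyugin and Tikhomirov \cite{pt} proved that Lipschitz shadowing is equivalent to structural stability, using a criterion of Ma\~n\'e \cite{mane} that we also use. Lalley \cite{lalley} showed that observation noise can make homoclinic orbits impossible to tell apart with certainty. These results compare individual orbits, whereas privacy compares probability laws. To move a law, we use the least squares shadowing direction of \cite{lss} as a vector field, in the manner of Moser \cite{moser}, and estimate its divergence. Related divergence terms occur in linear response theory \cite{ruelle,ni}, where they are taken along unstable manifolds. We work on the space of trajectories instead, which needs no invariant splitting and allows arbitrary feedback.

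\smallskip
\subsubsection*{Contribution}
We consider plants with bounded derivatives and additive private inputs, to which noise is applied only at start-up. The central quantity is the \emph{noncausal gain} $\gamma$. It is the $\ell_2$ gain of the linearization when the initial variation may be chosen freely. The results are as follows.
\begin{enumerate}
\item If $\gamma<\infty$ and the initial state is perturbed by Gaussian noise, a static stochastic quantizer protects the initial state and the entire input sequence. The bound is independent of the horizon and of the controller (Theorem~\ref{thm:suf}).
\item If $\gamma=\infty$, no mechanism releasing the state, even one with memory and preview, hides changes proportional to its error once this error and the start-up noise are small (Theorem~\ref{thm:nec}). In this sense privacy is equivalent to $\gamma<\infty$ and, for torus diffeomorphisms with small inputs, to structural stability (Corollary~\ref{cor:eq}).
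\item For stabilizable and detectable linear plants the dichotomy holds at every scale. Private tracking with bounded mean-square error is possible if and only if no eigenvalue has modulus one (Theorem~\ref{thm:lin}).
\item For volume-preserving torus diffeomorphisms, we compute the limiting privacy loss of a single small input exactly, with no hyperbolicity assumption (Theorem~\ref{thm:lya}).
\end{enumerate}

\smallskip
\subsubsection*{Organization}
Section~\ref{sec:pre} sets up the problem and explains the idea on a scalar plant. Section~\ref{sec:non} contains the characterization for nonlinear plants. Section~\ref{sec:lin} treats linear tracking, and Section~\ref{sec:lya} treats volume-preserving maps. Examples and conclusions follow in Sections~\ref{sec:ex} and~\ref{sec:con}. The longer proofs are collected in the appendices.

\smallskip
\subsubsection*{Notation}
We write $|\cdot|$ for the Euclidean norm and the operator norms it induces, and $|\cdot|_1$ for the vector $1$-norm. For a sequence of vectors $z=(z_k)$, $\|z\|_\nu$ is the $\ell_\nu$ norm of $(|z_k|)$. The $n\times n$ blocks of a block matrix $N$ are denoted by $N_{kl}$. The torus is $\bT^n=\bR^n/\bZ^n$.

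\section{Preliminaries}\label{sec:pre}

\subsection{Problem Formulation}
The plant is
\begin{subequations}\label{eq:sys}
\begin{align}
x(k+1)&=f(x(k),u(k))+e(k),\quad x(0)=x_0+w,\\
y(k)&=Cx(k).
\end{align}
\end{subequations}
Here $x\in\bR^n$ is the state, the control input $u$ takes values in an arbitrary set, and $e$ is the private input. The start-up noise $w\sim\mathcal N(0,\sigma^2I)$, $\sigma>0$, is drawn once and is not disclosed. Private inputs satisfy $|e(k)|<\rho$ for a given $\rho\in(0,\infty]$. The following assumption is in force throughout.

\begin{secasm}\label{asm}
The map $f(\cdot,u)$ is of class $C^3$. Its derivatives of orders $1,2,3$ are bounded by $M_1,M_2,M_3$, uniformly in $(x,u)$. We put $m:=M_2+\sqrt{M_3}$.
\end{secasm}

The sensor transmits $v(k)=\cQ_d(y(k))$, where $\cQ_d$ is the static stochastic quantizer of \cite{liu} with step $d>0$. It acts independently on each component and at each time according to
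\begin{align}\label{eq:Q}
\bP(\cQ_d(y)=jd)=b(y/d-j),\quad j\in\bZ,
\end{align}
with $b(t)=b_1(t):=\max\{0,1-|t|\}$. Its error has mean zero, modulus at most $d$, and variance at most $d^2/4$. It can be realized as $d\lfloor y/d+U\rfloor$ with $U$ uniform on $[0,1)$. Hence two vectors $y,y'$ can be quantized jointly so that
\begin{align}\label{eq:couple}
\bP(\cQ_d(y)\ne\cQ_d(y'))\le|y-y'|_1/d.
\end{align}

We also use the \emph{dithered} quantizer, which first adds independent triangular noise on $[-d,d]$; cf.\ \cite{gs}. It satisfies \eqref{eq:Q} with the cubic spline $b=b_3:=b_1*b_1$. This function is $C^2$, positive on $(-2,2)$, and zero elsewhere.

A \emph{controller} is any rule that makes $u(k)$ a function of $V_k:=(v(0),\dots,v(k))$. Randomized controllers are covered by conditioning on their randomness. The eavesdropper knows the model and the controller and observes $v$, hence also $u$.

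The \emph{secret} is the sequence $s=(x_0,e(0),e(1),\dots)$. For $\nu\in\{1,2\}$ and $\zeta>0$, let $\Adj_\nu^\zeta$ be the set of pairs of secrets with $\|s-s'\|_\nu\le\zeta$. Note that $\Adj_1^\zeta\subset\Adj_2^\zeta$.

\begin{secdefn}\label{def:dp}
The mechanism is \emph{$(\varepsilon,\delta)$ differentially private} for $\Adj_\nu^\zeta$ if
\begin{align}\label{eq:dp}
\bP_s(V_K\in\cS)\le\mathrm e^\varepsilon\,\bP_{s'}(V_K\in\cS)+\delta
\end{align}
for all horizons $K$, all measurable $\cS$, and all $(s,s')\in\Adj_\nu^\zeta$. The same definition applies to any other published sequence.
\end{secdefn}

We write $\TV_K(s,s'):=\sup_{\cS}\{\bP_s(V_K\in\cS)-\bP_{s'}(V_K\in\cS)\}$. Thus $(0,\delta)$ privacy means $\TV_K\le\delta$ for all $K$ and all adjacent pairs.

\begin{secprob}
Determine the plants \eqref{eq:sys} for which a quantizer with a fixed step provides differential privacy, and decide whether another encoder can succeed on the remaining plants.
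\end{secprob}

\subsection{A Motivating Example}
\begin{secex}\label{ex:mot}
Let $x(k+1)=2x(k)+u(k)+e(k)$ and $y=x$. The controller $u=-2v$ ensures $|x(k+1)|\le2d+|e(k)|$. Suppose that $e(t)$ is increased by $\zeta$, and compare two runs that produce the same messages.

Without start-up noise, the states differ by $2^{k-t-1}\zeta$ for $k>t$. This eventually exceeds $2d$, so the messages cannot remain equal. The change is detected with certainty, whatever $d$ is.

With start-up noise, we may also decrease $w$ by $2^{-t-1}\zeta$ in the second run. The states now differ by $-2^{k-t-1}\zeta$ for $k\le t$ and coincide for $k>t$. By \eqref{eq:couple} and the usual bound for shifted Gaussians,
\begin{align*}
\TV_K(s,s')\le\frac\zeta d+\frac{2^{-t-1}\zeta}{2\sigma}\quad\text{for all }K.
\end{align*}
\end{secex}

The compensation in this example precedes the input. This is legitimate, because it is used only in the analysis. For a nonlinear plant two difficulties appear. The required change of $w$ depends on $w$ itself, so it distorts the noise distribution. It also depends on future control inputs, and therefore on future messages.

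\section{Privacy Analysis for Nonlinear Systems}\label{sec:non}

\subsection{Noncausal Gain}
A finite trajectory $x(0),\dots,x(K)$ with inputs $u(0),\dots,u(K-1)$ is \emph{admissible} if $|x(k+1)-f(x(k),u(k))|<\rho$ for all $k<K$. Along it, put $A_k:=\partial_xf(x(k),u(k))$ and define $L:\bR^{n(K+1)}\to\bR^{nK}$ by
\begin{align}\label{eq:L}
(Lz)_k:=z_{k+1}-A_kz_k,\quad0\le k<K.
\end{align}
Its transpose is $(L^\top\xi)_k=\xi_{k-1}-A_k^\top\xi_k$, where $\xi$ is extended by zero.

\begin{secdefn}
The \emph{noncausal gain} $\gamma\in(0,\infty]$ is the smallest constant such that, along every admissible trajectory and for every $g$, the equation $Lz=g$ has a solution with $\|z\|_2\le\gamma\|g\|_2$. Equivalently, $\|\xi\|_2\le\gamma\|L^\top\xi\|_2$ for all $\xi$ and all admissible trajectories.
\end{secdefn}

Imposing $z_0=0$ would give the usual differential $\ell_2$ gain, on which sensitivity bounds rest. For $f=Ax+Bu$, Parseval's identity gives $\gamma=\sup_\vartheta|(\mathrm e^{\mathrm i\vartheta}I-A)^{-1}|$. This is an $L_\infty$ norm in place of an $H_\infty$ norm, and it is finite exactly when $A$ has no eigenvalue of modulus one.

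In general, $\gamma<\infty$ can be certified by a contraction inequality whose metric need not be positive. Such indefinite forms are classical \cite{lew,fs}.

\begin{seclem}\label{lem:lmi}
Suppose that there are symmetric matrices $P(x)$ with $|P(x)|\le\bar p$ and
\begin{align*}
P(f(x,u)+e)-\partial_xf(x,u)\,P(x)\,\partial_xf(x,u)^\top\succeq I
\end{align*}
for all $x$, $u$, and $|e|<\rho$. Then $\gamma\le2\bar p+\sqrt{\bar p}$.
\end{seclem}
\begin{proof}
Let $h=L^\top\xi$ and $P_k=P(x(k))$. Evaluate the inequality at $\xi_k$, use $A_k^\top\xi_k=\xi_{k-1}-h_k$, and sum over $k$. This gives
\begin{align*}
\|\xi\|_2^2&\le\sum_{k=0}^K\big(2\xi_{k-1}^\top P_kh_k-h_k^\top P_kh_k\big)\\
&\le2\bar p\|\xi\|_2\|h\|_2+\bar p\|h\|_2^2.
\end{align*}
Solving for $\|\xi\|_2$ proves the claim.
\end{proof}

\subsection{Sufficiency}
Our first main result shows that a finite noncausal gain can replace a finite sensitivity.

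\begin{secthm}\label{thm:suf}
Suppose that Assumption~\ref{asm} holds and $\gamma<\infty$. There is a constant $c$, depending only on $n$, $C$, $M_1$, and $\gamma$, such that for every controller, all $d,\sigma,\zeta>0$, and
\begin{align}\label{eq:delta}
\delta=c\,\zeta\Big(\frac1d+\frac1\sigma+m\Big),
\end{align}
the following hold:
\begin{enumerate}
\item the stochastic quantizer is $(0,\delta)$ differentially private for $\Adj_1^\zeta$;
\item the dithered quantizer is $(0,\delta)$ differentially private for $\Adj_2^\zeta$.
\end{enumerate}
\end{secthm}
\begin{proof}
See Appendices~\ref{app:aux} and~\ref{app:suf}.
\end{proof}

The first term in \eqref{eq:delta} has the same form as the bound in \cite{liu} for stable linear plants. The last term accounts for the distortion of the noise distribution. It vanishes for linear plants and is dominated by the first when $d\le1/m$. By item 2), a change of amplitude $a$ that lasts $N$ steps costs only $a\sqrt N$.

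\begin{secrem}\label{rem:late}
If two secrets differ only in inputs at times $k\ge t$, the proof of item 1) replaces $1/\sigma$ by $\theta^t/\sigma$, where $\theta<1$ depends only on $M_1$ and $\gamma$. Arbitrarily weak start-up noise therefore suffices for all inputs after a time of order $\log(1/\sigma)$.
\end{secrem}

\subsection{Necessity}
For the converse we allow much more than quantizers. A \emph{release} produces, for every fixed control sequence and every secret, random estimates $\hat x(0),\hat x(1),\dots$, jointly distributed with $w$. It may have memory, be noncausal, and use the secret directly. It has \emph{accuracy} $r$ if $\bE|\hat x(k)-x(k)|^2\le r^2$ for all times, secrets, and control sequences. It is differentially private if $\hat x$ satisfies Definition~\ref{def:dp} for every fixed control sequence.

\begin{secthm}\label{thm:nec}
Suppose that Assumption~\ref{asm} holds and $\gamma=\infty$. For all $\eta>0$, $\varepsilon\ge0$, and $\delta<1$, there is $r_0>0$ with the following property. If $r,\sigma\in(0,r_0]$, then no release of accuracy $r$ is $(\varepsilon,\delta)$ differentially private for $\Adj_1^{\eta r}$.
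\end{secthm}
\begin{proof}
See Appendix~\ref{app:nec}.
\end{proof}

The two theorems combine into a characterization. Recall that a diffeomorphism is \emph{structurally stable} if all diffeomorphisms $C^1$-close to it are topologically conjugate to it.

\begin{seccor}\label{cor:eq}
Under Assumption~\ref{asm} with $C=I$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\gamma<\infty$;
\item[(b)] there is $c$ such that, for all $\sigma=d\in(0,1]$, all $\zeta>0$, and all controllers, the stochastic quantizer is $(0,c\zeta/d)$ differentially private for $\Adj_1^\zeta$;
\item[(c)] for some $\eta>0$, $\varepsilon\ge0$, and $\delta<1$, there is a sequence $(r,\sigma)\to(0,0)$ along which some release of accuracy $r$ is $(\varepsilon,\delta)$ differentially private for $\Adj_1^{\eta r}$.
\end{enumerate}
If there is no control input and $f$ is a lift of a $C^3$ diffeomorphism $F$ of $\bT^n$, then these conditions hold for some $\rho>0$ if and only if $F$ is structurally stable.
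\end{seccor}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

Thus, if any mechanism hides changes proportional to its error at arbitrarily fine resolution, then memoryless stochastic rounding does so too.

\section{Private Tracking for Linear Systems}\label{sec:lin}
For linear plants, the start-up noise can enter through the actuator as in \cite[Section V]{liu}, and no restriction to fine resolution is needed. Consider
\begin{align}\label{eq:lin}
x(k+1)=Ax(k)+B(u(k)+w(k))+e(k),
\end{align}
with $x(0)=x_0$ and $y=Cx$. The vectors $w(0),\dots,w(n-1)$ are independent with law $\mathcal N(0,\sigma^2I)$, and $w(k)=0$ for $k\ge n$.

Let $(\bar x,\bar u)$ be a public reference with $\bar x(k+1)=A\bar x(k)+B\bar u(k)$, for instance the steady state given by the regulator equations. A loop has \emph{bounded tracking error} if, for each $x_0$,
\begin{align}\label{eq:track}
\sup_e\,\sup_k\,\bE|x(k)-\bar x(k)|^2<\infty.
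\end{align}

\begin{secthm}\label{thm:lin}
Let $(A,B)$ be stabilizable, $(C,A)$ detectable, and $\rho<\infty$.
\begin{enumerate}
\item Suppose that $A$ has no eigenvalue of modulus one. There is $c=c(A,B,C)$ such that, under every controller, the stochastic quantizer is $(0,\delta)$ differentially private for $\Adj_1^\zeta$ with $\delta=c\zeta(1/d+1/\sigma)$. An observer-based controller achieves bounded tracking error.
\item Suppose that $A$ has an eigenvalue of modulus one. If any encoder and controller achieve bounded tracking error, then the public sequence $u$ is not $(\varepsilon,\delta)$ differentially private for $\Adj_1^\zeta$, for any $\zeta>0$, $\varepsilon\ge0$, and $\delta<1$.
\end{enumerate}
\end{secthm}
\begin{proof}
See Appendix~\ref{app:lin}.
\end{proof}

\begin{secrem}
The privacy claim in item 1) does not use detectability, and it extends to zoom-in steps $d(k)=dq^k$ by passing to the variable $q^{-k}x(k)$. This replaces $A$ by $A/q$, scales $w(k)$ by $q^{k+1}$, and weights a change of $e(k)$ by $q^{-k-1}$. For $q<1$ close to one, $(A/q,B)$ is stabilizable and $A/q$ has no eigenvalue of modulus one. Hence the initial state of every stabilizable plant can be protected, without the condition on $CA^kB$ used in \cite{liu}. Item 2) shows that the guarantee for late inputs must deteriorate when $A$ has an eigenvalue of modulus one.
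\end{secrem}

\section{Privacy Loss and Lyapunov Exponents}\label{sec:lya}
The gain $\gamma$ is a worst case over all trajectories, and many chaotic systems are hyperbolic only along typical ones. If the start-up noise is kept fixed, typical trajectories are the ones that matter. For volume-preserving maps this leads to an exact formula.

Let $f$ be a lift of a $C^3$ volume-preserving diffeomorphism $F$ of $\bT^n$, with no control input, $C=I$, and $\rho=\infty$. We use Oseledets' theorem \cite{bp} in the following form. For almost every $p\in\bT^n$, there is a measurable invariant splitting of $\bR^n$ into subspaces, on each of which $k^{-1}\log|DF^k(p)a|$, $a\ne0$, tends to a constant as $k\to\pm\infty$. These constants are the Lyapunov exponents. Let $\cZ\subset\bT^n$ be the set of points at which one of them is zero.

Fix $x_0$ and $\sigma>0$, and let $s=(x_0,0,0,\dots)$. Let $s_{t,a}$ be the same secret except that $e(t)=a$. The worst-case privacy loss of one input under the stochastic quantizer is
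\begin{align*}
\delta^*(\zeta,d):=\sup_{K,\ t,\ |a|\le\zeta}\TV_K(s,s_{t,a}).
\end{align*}

\begin{secthm}\label{thm:lya}
In this setting,
\begin{align*}
\lim_{\eta\downarrow0}\ \sup_{0<d\le1}\delta^*(\eta d,d)=\bP\big(x(0)\bmod1\in\cZ\big).
\end{align*}
\end{secthm}
\begin{proof}
See Appendix~\ref{app:lya}.
\end{proof}

The law of $x(0)\bmod1$ has a positive density. The limit is therefore zero if and only if almost every orbit has only nonzero exponents, and it is one if and only if almost every orbit has a zero exponent.

\section{Examples}\label{sec:ex}
\begin{secex}
Consider the unstable plant
\begin{align*}
x(k+1)=2x(k)+\tfrac12\sin x(k)+u(k)+e(k),\quad y=x.
\end{align*}
Since $3/2\le A_k\le5/2$, its causal sensitivity is infinite, while Lemma~\ref{lem:lmi} applies with $P=-4/5$. The controller $u=-2v-\frac12\sin v$ gives $|x(k+1)|\le\frac52d+|e(k)|$.

An explicit privacy level follows from Lemma~\ref{lem:tr} with the field $z_K=0$, $z_k=(z_{k+1}-g_k)/A_k$. It satisfies $|z_k|\le\alpha_k:=\sum_{t\ge k}(2/3)^{t-k+1}|g_t|$ and $|\partial z_k/\partial X_k|\le|z_k|/3$. On $\Adj_1^\zeta$ we have $\sum_k\alpha_k\le2\zeta$ and $\alpha_0+|x_0'-x_0|\le\zeta$. Thus the loop is $(0,\delta)$ differentially private with
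\begin{align*}
\delta=\zeta\Big(\frac4d+\frac1\sigma+\frac23\Big).
\end{align*}
\end{secex}

\begin{secex}
The vehicle model in \cite[Section VI]{liu} has the eigenvalue $1$, and its starting position is protected there. By Theorem~\ref{thm:lin}, no encoder can also protect additive disturbances at all later times while keeping the tracking error bounded, as long as noise is applied to the plant only at start-up. In this respect an integrator is harder to protect than an exponentially unstable plant.
\end{secex}

\section{Conclusions}\label{sec:con}
We have studied the privacy of inputs when noise is applied to the plant only at start-up. A finite noncausal gain makes a static stochastic quantizer private for all time under any controller, while an infinite gain defeats every release at fine resolution. The condition becomes the absence of unit-modulus eigenvalues for linear plants and structural stability for torus diffeomorphisms. For volume-preserving maps, the limiting loss is the probability of a zero Lyapunov exponent. For nonlinear plants, our converse does not address a fixed coarse resolution, and our guarantee assumes that the start-up noise reaches the whole state.

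\appendices

\section{Two Auxiliary Lemmas}\label{app:aux}
Fix a controller, a horizon $K\ge1$, and secrets $s,s'$. Put $\Delta:=x_0'-x_0$, $g:=(e'(k)-e(k))_{k<K}$, and $s_\tau:=s+\tau(s'-s)$ for $\tau\in[0,1]$. A dot denotes $d/d\tau$, and $C_i$ is the $i$th row of $C$.

Each of the countably many values $V$ of $V_K$ determines the control inputs, hence maps $f_k:=f(\cdot,u(k))$. For an arbitrary $X=(X_0,\dots,X_K)\in\bR^{n(K+1)}$, define $L=L(X)$ by \eqref{eq:L} with $A_k=Df_k(X_k)$, and put
\begin{align*}
\Phi(X)&:=\big(X_0,\,(X_{k+1}-f_k(X_k))_{k<K}\big),\\
\cL_V(X)&:=\prod_{k=0}^K\prod_ib_{k,i},\qquad b_{k,i}:=b\Big(\frac{C_iX_k-v_i(k)}d\Big).
\end{align*}
The map $\Phi$ is a triangular diffeomorphism with Jacobian determinant one. Let $\varphi$ be the density of $w$. Under $s$, the joint density of $(x(0),V_K)$ at $(\chi,V)$ is
\begin{align}\label{eq:joint}
\varphi(\chi-x_0)\,\cL_V(\Phi^{-1}(\chi,e)).
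\end{align}

A \emph{compensating field} is a choice, for each $V$, of a bounded $C^1$ vector field $z$ on $\bR^{n(K+1)}$ such that $L(X)z(X)=g$ for all $X$. Let $X^\tau$ solve $\dot X=z(X)$ with $X^0=\Phi^{-1}(\chi,e)$, and define
\begin{align}\label{eq:pi}
\pi_\tau(\chi,V):={}&\varphi(X_0^\tau-x_0-\tau\Delta)\,\cL_V(X^\tau)\nonumber\\
&\times\exp\int_0^\tau\dv z(X^{\tau'})\,d\tau'.
\end{align}

\begin{seclem}\label{lem:tr}
Let $z$ be a compensating field.

(i) For every measurable $\Psi\ge0$,
\begin{align*}
\sum_V\int\Psi(X^\tau,V)\,\pi_\tau\,d\chi=\bE_{s_\tau}\Psi\big((x(k))_{k\le K},V_K\big).
\end{align*}

(ii) Let $b=b_1$. Let $\cG$ be a measurable set of pairs $(\chi,V)$, and let $\alpha_k,D$ be constants such that $|z_k(X^\tau)|\le\alpha_k$ and $|\dv z(X^\tau)|\le D$ on $\cG$ for all $\tau\in[0,1]$. Then
\begin{align*}
\TV_K(s,s')\le{}&\bP_s\big((x(0),V_K)\notin\cG\big)+D\\
&+\frac{\sqrt n\,(\alpha_0+|\Delta|)}\sigma+\frac2d\sum_i|C_i|\sum_k\alpha_k.
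\end{align*}
\end{seclem}

\begin{proof}
(i) Fix $V$. The flow of $z$ is complete because $z$ is bounded. The derivative of the second component of $\Phi$ is $L$, and $Lz=g$. In the coordinates $\Phi$, the flow therefore has the form
\begin{align*}
(\chi,e)\mapsto(X_0^\tau,\ e+\tau g).
\end{align*}
It follows that $\chi\mapsto X_0^\tau$ is a diffeomorphism of $\bR^n$ for fixed $e$. By the triangular form and $\det D\Phi=1$, its Jacobian determinant equals that of the full flow. By Liouville's formula this is the exponential in \eqref{eq:pi}. Now change variables from $\chi$ to $X_0^\tau$, use \eqref{eq:joint} for $s_\tau$, and sum over $V$.

(ii) By (i), $\bP_{s_\tau}(V_K=V)=\int\pi_\tau\,d\chi$. Hence
\begin{align*}
\TV_K(s,s')&\le\sum_V\int(\pi_0-\pi_1)^+\,d\chi\\
&\le\bP_s(\cG^c)+\int_0^1\sum_V\int\mathbf 1_\cG|\dot\pi_\tau|\,d\chi\,d\tau.
\end{align*}
Here $\tau\mapsto\pi_\tau$ is nonnegative and Lipschitz, so its derivative vanishes almost everywhere on its zero set. Where $\pi_\tau>0$, on $\cG$ and for almost every $\tau$,
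\begin{align*}
\frac{|\dot\pi_\tau|}{\pi_\tau}\le D+\frac{|X_0^\tau-x_0-\tau\Delta|\,(\alpha_0+|\Delta|)}{\sigma^2}+\sum_{k,i}\frac{|C_i|\alpha_k}{d\,b_{k,i}}.
\end{align*}
Integrate the right-hand side against $\pi_\tau$ by (i). We have $\bE|w|\le\sqrt n\,\sigma$. Given $x(k)$, the message $v_i(k)$ has at most two possible values, and $b_{k,i}$ is the probability of the realized one. Thus $\bE_{s_\tau}[1/b_{k,i}]\le2$, and the claim follows.
\end{proof}

The field may depend on all of $V$, including future messages. This causes no difficulty above, because the bounds $\alpha_k$ and $D$ are deterministic.

We now construct the field. Given weights $\omega_k>0$, let $W:=\operatorname{diag}(\omega_0I,\dots,\omega_KI)$. Since $L$ always has full row rank, we may define
\begin{align}\label{eq:ls}
N&:=(LW^{-2}L^\top)^{-1},& R&:=W^{-2}L^\top N,\nonumber\\
\lambda&:=Ng,& z&:=Rg.
\end{align}
Then $z$ minimizes $\|Wz\|_2$ subject to $Lz=g$. It is $C^2$ in $X$, and comparison with the solution having $z_0=0$ shows that it is bounded. So it is a compensating field. The matrix $\Pi:=I-W^{-1}L^\top NLW^{-1}$ is an orthogonal projector.

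Let $H[z]$ be the matrix with $(H[z]h)_k=D^2f_k(X_k)[z_k,h_k]$ for $k<K$. Let $S[\lambda]$ be block diagonal, with $k$th block the Hessian of $\lambda_k^\top f_k$ at $X_k$ (with $\lambda_k$ held fixed) for $k<K$, and last block zero.

\begin{seclem}\label{lem:div}
The Jacobian matrices of \eqref{eq:ls} with respect to $X$ are
\begin{align}
D\lambda&=NH[z]+R^\top S[\lambda],\label{eq:Dl}\\
Dz&=RH[z]-W^{-1}\Pi W^{-1}S[\lambda].\label{eq:Dz}
\end{align}
Consequently,
\begin{align}\label{eq:div}
|\dv z|\le nM_2\sum_{j<K}\big(|R_{jj}||z_j|+\omega_j^{-2}|\lambda_j|\big).
\end{align}
\end{seclem}

\begin{proof}
The derivative of $L$ in a direction $h$ is $-H[h]$. By symmetry of second derivatives, $H[h]z=H[z]h$ and $H[h]^\top\lambda=S[\lambda]h$. Differentiating $Lz=g$ and $W^2z=L^\top\lambda$ thus gives
\begin{align*}
L\,Dz=H[z],\qquad W^2Dz=L^\top D\lambda-S[\lambda].
\end{align*}
Multiplying the second identity by $NLW^{-2}$ and using the first yields \eqref{eq:Dl}. Substituting back yields \eqref{eq:Dz}. Finally, take the trace of \eqref{eq:Dz}. Only the diagonal blocks of $H[z]$ and $S[\lambda]$ are nonzero, and $|\Pi_{jj}|\le1$, which gives \eqref{eq:div}.
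\end{proof}

\section{Proof of Theorem~\ref{thm:suf}}\label{app:suf}
Let $(s,s')\in\Adj_\nu^\zeta$, and use \eqref{eq:ls} with $W=I$. Below, $c$ denotes constants that depend only on $n,C,M_1,\gamma$.

(Step 1: decay of the blocks) The trajectory $X^\tau$ has private input $e+\tau g$, so it is admissible by convexity. At $X^\tau$, the matrix $LL^\top$ is block tridiagonal with spectrum in $[\gamma^{-2},(1+M_1)^2]$. Put $\Lambda:=2+M_1$ and $\theta:=1-(\gamma\Lambda)^{-2}\in(0,1)$. Following the standard argument for band matrices \cite{dms}, write
\begin{align*}
N=\Lambda^{-2}\sum_{j\ge0}(I-\Lambda^{-2}LL^\top)^j.
\end{align*}
The $j$th power has norm at most $\theta^j$, and its $(k,l)$ block vanishes if $j<|k-l|$. Hence $|N_{kl}|\le\gamma^2\theta^{|k-l|}$. Since $R=L^\top N$ and $\Pi=I-RL$,
\begin{align}\label{eq:decay}
|N_{kl}|,\ |R_{kl}|,\ |\Pi_{kl}|\le c\,\theta^{|k-l|}.
\end{align}
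Therefore, for all $\chi$, $V$, and $\tau$,
\begin{align*}
|z_k|,\ |\lambda_k|\le\alpha_k:=c\sum_l\theta^{|k-l|}|g_l|,
\end{align*}
and $\|\alpha\|_\nu\le c\zeta$ by Young's inequality.

(Step 2: item 1) For $\nu=1$, \eqref{eq:div} gives $|\dv z|\le cM_2\zeta$. Lemma~\ref{lem:tr}(ii), with $\cG$ the whole space, proves the claim. Under the hypothesis of Remark~\ref{rem:late}, $\Delta=0$ and $\alpha_0\le c\theta^t\zeta$.

(Step 3: second derivatives) Let $\nu=2$ and $b=b_3$. The bound \eqref{eq:div} is no longer uniform in $K$, but the derivative of $\dv z$ along the flow is. First, \eqref{eq:Dl}, \eqref{eq:Dz}, and \eqref{eq:decay} give
\begin{align*}
|\dot z_k|,\ |\dot\lambda_k|\le\alpha_k':=cM_2\sum_l\theta^{|k-l|}\alpha_l^2,
\end{align*}
with $\|\alpha'\|_1\le cM_2\zeta^2$. Next, abbreviating $H=H[z]$ and $S=S[\lambda]$,
\begin{align*}
\frac d{d\tau}\dv z=\tr(\dot RH-\dot\Pi S)+\tr(R\dot H-\Pi\dot S).
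\end{align*}
The matrices $H$, $S$, and $\dot L=-H$ have Frobenius norm at most $cM_2\zeta$. The same holds for $\dot N=-N(\dot LL^\top+L\dot L^\top)N$, and then for $\dot R$ and $\dot\Pi$. So the first trace has modulus at most $cM_2^2\zeta^2$. The $k$th diagonal blocks of $\dot H$ and $\dot S$ have norm at most $M_3\alpha_k^2+M_2\alpha_k'$, and their other blocks vanish. This bounds the second trace, and altogether
\begin{align}\label{eq:ddiv}
\Big|\frac d{d\tau}\dv z\Big|\le c\,m^2\zeta^2.
\end{align}

(Step 4: item 2) The function $\pi_\tau$ is now $C^2$ in $\tau$, and $\sum_V\int\pi_\tau\,d\chi=1$. We may differentiate this identity twice under the sum and integral. Indeed, for fixed $K$, the quantities $X^\tau-X^0$, $z$, $\dot z$, $\dv z$, and its derivative are uniformly bounded. Hence $\pi_\tau,\dot\pi_\tau,\ddot\pi_\tau$ are dominated by one integrable function of $\chi$. Moreover, they vanish unless every $v(k)$ is within a fixed distance of $CX_k^0$. As $X_k^0$ depends only on $\chi$ and earlier messages, this leaves a bounded number of values $V$ for each $\chi$. Thus $\sum_V\int\ddot\pi_\tau\,d\chi=0$.

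Where $b_3$ vanishes, so do $b_3'$ and $b_3''$. Hence $\dot\pi_\tau=\ddot\pi_\tau=0$ wherever $\pi_\tau=0$. Elsewhere, $\dot\pi_\tau^2/\pi_\tau=\ddot\pi_\tau-\pi_\tau\partial_\tau^2\log\pi_\tau$. By Lemma~\ref{lem:tr}(i),
\begin{align*}
\mathcal I(\tau):=\sum_V\int_{\pi_\tau>0}\frac{\dot\pi_\tau^2}{\pi_\tau}\,d\chi=-\bE_{s_\tau}\big[\partial_\tau^2\log\pi_\tau\big],
\end{align*}
where, with $w=X_0^\tau-x_0-\tau\Delta$,
\begin{align*}
\partial_\tau^2\log\pi_\tau={}&\frac d{d\tau}\dv z-\frac{|z_0-\Delta|^2+w^\top\dot z_0}{\sigma^2}\\
&+\sum_{k,i}\Big[(\log b)''\frac{(C_iz_k)^2}{d^2}+(\log b)'\frac{C_i\dot z_k}d\Big].
\end{align*}
The derivatives of $\log b$ are evaluated at $(C_iX_k^\tau-v_i(k))/d$. Given $x(k)$, the message $v_i(k)$ has at most four possible values. Therefore
\begin{align*}
\bE|(\log b)'|&\le4\sup|b'|,\\
\bE|(\log b)''|&\le4\sup\big(|b''|+(b')^2/b\big).
\end{align*}
Both are finite, since $(b')^2\le2b\sup|b''|$ for a nonnegative $C^2$ function. With \eqref{eq:ddiv} and the deterministic bounds $\alpha,\alpha'$, we obtain
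\begin{align*}
\mathcal I(\tau)&\le c\zeta^2\Big(m^2+\frac1{\sigma^2}+\frac{M_2}\sigma+\frac1{d^2}+\frac{M_2}d\Big)\\
&\le c\zeta^2\Big(\frac1d+\frac1\sigma+m\Big)^2.
\end{align*}
Finally, the Cauchy--Schwarz inequality gives
\begin{align*}
\TV_K(s,s')\le\int_0^1\sum_V\int|\dot\pi_\tau|\,d\chi\,d\tau\le\int_0^1\sqrt{\mathcal I(\tau)}\,d\tau,
\end{align*}
which proves item 2). \hfill$\square$

\section{Proof of Theorem~\ref{thm:nec}}\label{app:nec}
(Step 1: a bounded adjoint solution) For each integer $i\ge1$, choose an admissible trajectory and $\xi\ne0$ with $\|L^\top\xi\|_2\le\|\xi\|_2/i$. Extend $\xi$ and the Jacobians by zero to all of $\bZ$. For $j\in\bZ$, let $\psi_k^j:=\max\{0,1-|k-j|/i\}$. Then
\begin{gather*}
(L^\top(\psi^j\xi))_k=\psi_k^j(L^\top\xi)_k+(\psi_{k-1}^j-\psi_k^j)\xi_{k-1},\\
\sum_j(\psi_k^j)^2=\frac{2i^2+1}{3i},\qquad\sum_j(\psi_{k-1}^j-\psi_k^j)^2=\frac2i.
\end{gather*}
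It follows that $\sum_j\|L^\top(\psi^j\xi)\|_2^2\le8i^{-2}\sum_j\|\psi^j\xi\|_2^2$. Some nonzero $\xi'=\psi^j\xi$ thus satisfies $\|L^\top\xi'\|_2^2\le8i^{-2}\|\xi'\|_2^2$. It has at most $2i$ nonzero entries, so
\begin{align*}
\|L^\top\xi'\|_\infty\le4i^{-1/2}\|\xi'\|_\infty.
\end{align*}

Normalize $\|\xi'\|_\infty=1$, and relabel time along the $i$th trajectory so that the maximum is attained at $k=0$. Let $A_k^{(i)}$ denote the relabeled Jacobians. Along a subsequence, $A_k^{(i)}\to A_k$ and $\xi_k'\to\xi_k$ for every $k\in\bZ$, where
\begin{align}\label{eq:adj}
\xi_{k-1}=A_k^\top\xi_k,\qquad|\xi_k|\le|\xi_0|=1.
\end{align}
If $\xi_k\ne0$, then step $k$ belongs to the $i$th trajectory for all large $i$. By \eqref{eq:adj}, all later entries of $\xi$ are then nonzero as well.

(Step 2: a test statistic) Let $\kappa\in(0,1)$. We choose a window $[k_1,k_2]$ according to two cases.

\emph{Case 1:} $\inf_{k<0}|\xi_k|=\inf_{k>0}|\xi_k|=0$. Let $k_1-1$ be the largest negative index with $|\xi_{k_1-1}|\le\kappa$. Choose $k_2>1$ with $|\xi_{k_2-1}|\le\kappa$, and put $c_0:=1$.

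\emph{Case 2:} $|\xi_k|\ge c_0>0$ on a half-line. Choose the window inside it, with $2^\ell$ points, where $\ell\ge8/\kappa^2$.

In both cases $c_0$ is independent of $\kappa$, and $\xi_k\ne0$ on the window. Take the $i$th trajectory $\bar x$, with its control sequence $u$ and private input $\bar e$, continued admissibly beyond its horizon. Let $x_0$ be its starting point. For bits $\beta_k\in\{0,1\}$, consider the secret with
\begin{align*}
e(k)=\bar e(k)+\eta r\,\beta_k\,\xi_k/|\xi_k|,\quad k_1\le k<k_2,
\end{align*}
and $e=\bar e$ elsewhere. It satisfies $|e(k)|<\rho$ if $r$ is small. Secrets that differ in one bit belong to $\Adj_1^{\eta r}$.

For $k$ in the window, the eavesdropper can compute
\begin{align*}
T_k:=\sum_{j=k_1}^{k-1}\xi_j^\top\big(\hat x(j+1)-f(\hat x(j),u(j))-\bar e(j)\big).
\end{align*}
Put $Z_k:=\hat x(k)-x(k)$ and $Y_k:=\xi_{k-1}^\top Z_k$. By \eqref{eq:adj}, the terms linear in $Z$ telescope, and
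\begin{align}\label{eq:T}
T_k=\eta r\sum_{j=k_1}^{k-1}\beta_j|\xi_j|+Y_k-Y_{k_1}+E_k,
\end{align}
where $\max_k|E_k|$ is at most
\begin{align*}
\sum_{j=k_1}^{k_2-1}\Big(|A_j^{(i)}-A_j|+M_2|x(j)-\bar x(j)|+M_2|Z_j|\Big)|Z_j|.
\end{align*}
For fixed $i$, the Lipschitz property of $f$ gives $\bE|x(j)-\bar x(j)|^2=O(\sigma^2+r^2)$ on the window. Choose first $i$ large and then $r_0$ small. By the Cauchy--Schwarz inequality, $\bE\max_k|E_k|\le\kappa r$ for all $r,\sigma\le r_0$, all $\beta$, and all releases of accuracy $r$.

(Step 3: separating two adjacent secrets) We find a statistic $T$ and two adjacent secrets with the following property. Under each secret, $T$ is a constant plus an error of mean modulus at most $3\kappa r$, and the two constants differ by at least $c_0\eta r$.

In Case 1, take $T=T_{k_2}$ and the two secrets with $\beta_0\in\{0,1\}$ and all other bits zero. The property follows from \eqref{eq:T} and $\bE|Y_{k_1}|,\bE|Y_{k_2}|\le\kappa r$.

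In Case 2, draw $\beta$ uniformly at random, and let $\|\cdot\|$ be the $L^2$ norm of the joint experiment. Then $\|Y_k\|\le r$. For a dyadic subinterval $J$ of the window, let $Y_J$ and $T_J$ denote averages over $J$. If $J'$ and $J''$ are its left and right halves, then
\begin{align*}
\tfrac12\big(\|Y_{J'}\|^2+\|Y_{J''}\|^2\big)=\|Y_J\|^2+\tfrac14\|Y_{J''}-Y_{J'}\|^2.
\end{align*}
Average this identity over each of the $\ell$ levels and sum over the levels. The sum telescopes, so some $J$ satisfies $\|Y_{J''}-Y_{J'}\|^2\le4r^2/\ell$.

Let $t$ be the last point of $J'$, and pair the values of $\beta$ that differ only in $\beta_t$. For some pair, both members satisfy
\begin{align*}
\bE\big[(Y_{J''}-Y_{J'})^2\mid\beta\big]\le8r^2/\ell\le\kappa^2r^2.
\end{align*}
Take this pair and $T=T_{J''}-T_{J'}$. Flipping $\beta_t$ changes the first term of \eqref{eq:T} by $\eta r|\xi_t|$ on $J''$ and leaves it unchanged on $J'$. The property follows again.

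In either case, compare $T$ with the midpoint of the two constants. By Markov's inequality, this test errs with probability at most $\kappa':=6\kappa/(c_0\eta)$ under each secret. Then \eqref{eq:dp} requires $1-\kappa'\le\mathrm e^\varepsilon\kappa'+\delta$, which fails if $\kappa$ was chosen small enough. \hfill$\square$

\section{Proof of Corollary~\ref{cor:eq}}\label{app:cor}
Theorem~\ref{thm:suf} shows that (a) implies (b). The stochastic quantizer is a release of accuracy $\sqrt n\,d$, so (b) implies (c). Theorem~\ref{thm:nec} shows that (c) implies (a).

For the last claim we use Ma\~n\'e's theorem \cite{mane}, as stated in \cite[Proposition 4]{pt}. A $C^1$ diffeomorphism $F$ of a closed manifold is structurally stable if and only if, at every point $p$, the tangent space equals $B^+(p)+B^-(p)$, where
\begin{align*}
B^\pm(p):=\{a:\ |DF^k(p)a|\to0\text{ as }k\to\pm\infty\}.
\end{align*}

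Suppose that $\gamma<\infty$ for some $\rho$, and fix $p$ and $a$. On the orbit segment $F^k(p)$, $|k|\le K$, solve $Lz=g$ by least squares, with $g_{-1}=a$ and $g_k=0$ otherwise. By \eqref{eq:decay}, $|z_k|\le c\theta^{|k+1|}|a|$. A subsequential limit as $K\to\infty$ gives $a=z_0-A_{-1}z_{-1}$ with $z_0\in B^+(p)$ and $A_{-1}z_{-1}\in B^-(p)$. Hence $F$ is structurally stable.

Suppose instead that $\gamma=\infty$ for every $\rho>0$. Repeat Step 1 of Appendix~\ref{app:nec}, with the $i$th trajectory admissible for $\rho=1/i$. By compactness, we may assume that its point at relabeled time $0$ converges in $\bT^n$ to some $p$. Then $A_k=DF(F^k(p))$ whenever $\xi_k\ne0$. These matrices are invertible, so \eqref{eq:adj} shows inductively that every $\xi_k$ is nonzero. For any $a$, \eqref{eq:adj} also shows that $\xi_{k-1}^\top DF^k(p)a$ is independent of $k$. Since $\xi$ is bounded, the nonzero vector $\xi_{-1}$ is orthogonal to $B^+(p)+B^-(p)$. Hence $F$ is not structurally stable. \hfill$\square$

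\section{Proof of Theorem~\ref{thm:lin}}\label{app:lin}
(Item 1) Let $P^s$ and $P^u$ be the spectral projectors of $A$ for the eigenvalues inside and outside the unit circle. Put $G_k:=A^kP^s$ for $k\ge0$ and $G_k:=-A^kP^u$ for $k<0$, where negative powers are taken on the range of $P^u$. These matrices decay exponentially in $|k|$.

Let $(s,s')\in\Adj_1^\zeta$, $\Delta=x_0'-x_0$, and $g=e'-e$. By stabilizability, the unstable part of $(A,B)$ is controllable. Hence there is a sequence $\tilde w$, supported on $\{0,\dots,n-1\}$ and with $\|\tilde w\|_1\le c\zeta$, such that
\begin{align*}
P^u\Delta+\sum_{t\ge0}A^{-t-1}P^u\big(g(t)+B\tilde w(t)\big)=0.
\end{align*}
By this identity, the solution of $z_{k+1}=Az_k+B\tilde w(k)+g(k)$ with $z_0=\Delta$ is
\begin{align*}
z_k=A^kP^s\Delta+\sum_{t\ge0}G_{k-t-1}\big(g(t)+B\tilde w(t)\big).
\end{align*}
In particular, $\|z\|_1\le c\zeta$.

Run the loop with $(s,w)$ and with $(s',w+\tilde w)$, and couple the quantizers as in \eqref{eq:couple}. While the messages agree, the control inputs agree and the states differ by $z_k$. So the messages ever differ with probability at most $\sum_k|Cz_k|_1/d$. The total variation distance between the laws of $w+\tilde w$ and $w$ is at most $\|\tilde w\|_2/(2\sigma)$. Adding the two bounds proves the privacy claim.

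For tracking, take $u=\bar u+K_x(\hat x-\bar x)$ and
\begin{align*}
\hat x(k+1)=A\hat x(k)+Bu(k)+L_o(C\hat x(k)-v(k)),
\end{align*}
with $A+BK_x$ and $A+L_oC$ Schur stable. The pair $(x-\bar x,\hat x-x)$ obeys a Schur stable system driven by $e$, the bounded quantization error, and finitely many Gaussian vectors. This gives \eqref{eq:track}.

(Item 2) Let $A^\top h=\mathrm e^{\mathrm i\vartheta}h$ with $h\ne0$, taking $h$ real if the eigenvalue is real. Put $\xi_k:=\operatorname{Re}(\mathrm e^{-\mathrm ik\vartheta}h)$. Then $\xi_{k-1}=A^\top\xi_k$ and, after scaling, $0<c_0\le|\xi_k|\le1$ for all $k$.

Fix $x_0$, and let $r^2>0$ bound \eqref{eq:track}. Apply Case 2 of Appendix~\ref{app:nec} with $k_1\ge n$, $\bar e=0$, $\hat x=\bar x$, and $\eta=\min\{\zeta,\rho/2\}/r$. Each $T_k$ is now a function of the random public sequence $u$. By linearity, \eqref{eq:T} holds along every sample path with $E_k=0$, so no smallness of $r$ or $\sigma$ is required. Step 3 then contradicts \eqref{eq:dp}. \hfill$\square$

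\section{Proof of Theorem~\ref{thm:lya}}\label{app:lya}
States are reduced modulo one whenever they are used as points of $\bT^n$. Let $\bar\varphi$ bound the density of $x(0)$ on $\bT^n$. Since $F$ preserves volume, $\bar\varphi$ also bounds the density of $F^k(x(0))$ for every $k$. Let $E^s(p)$ and $E^u(p)$ be the sums of the Oseledets subspaces with negative and positive exponents, respectively.

\subsection{Upper Bound}
(Step 1: a local estimate) Fix $\theta\in(0,1)$ and $t<K$; if $t\ge K$, the distance is zero. Let $g_t=a$ with $|a|\le\zeta$, and $g_k=0$ otherwise. Use \eqref{eq:ls} with $\omega_k=\theta^{-|k-t|}$, and define
\begin{align*}
r_j:=|N_{jj}|^{1/2},\qquad\Gamma:=\sum_{j<K}\omega_j^{-2}r_j.
\end{align*}
Since $N=(WR)^\top(WR)$, the number $r_j$ is the norm of the $j$th block column of $WR$. Hence $|N_{kj}|\le r_kr_j$ and $|R_{kj}|\le r_j/\omega_k$. With $r_t\le\Gamma$ and \eqref{eq:div}, this gives $|\lambda_j|\le r_j\Gamma\zeta$ and
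\begin{align}\label{eq:loc}
|z_k|\le\Gamma\zeta\,\theta^{|k-t|},\qquad|\dv z|\le2nM_2\Gamma^2\zeta.
\end{align}

Along the flow, $\dot N=NH[z]R+(NH[z]R)^\top$, so
\begin{align*}
|\dot N_{jj}|\le2M_2\sum_{k<K}|N_{jk}||z_k||R_{kj}|\le2M_2\zeta\,\Gamma^2r_j^2.
\end{align*}
Thus $|\dot\Gamma|\le M_2\zeta\Gamma^3$ for almost every $\tau$, and $\Gamma^{-2}$ changes by at most $2M_2\zeta$ on $[0,1]$. If $\Gamma(X^0)\le\bar\Gamma$ and $4M_2\zeta\bar\Gamma^2\le1$, then $\Gamma(X^\tau)\le2\bar\Gamma$ throughout. For such $\zeta$, Lemma~\ref{lem:tr}(ii) and \eqref{eq:loc} yield
\begin{align}\label{eq:up}
\TV_K(s,s_{t,a})\le\bP_s(\Gamma>\bar\Gamma)+c\,\zeta\Big(1+\frac1\sigma+\frac1d\Big),
\end{align}
where $c$ depends only on $F$, $\theta$, and $\bar\Gamma$.

(Step 2: the size of $\Gamma$) Let $\cH_\theta$ be the invariant set on which all exponents exceed $\log(1/\theta)$ in modulus. For $p\in\cH_\theta$, let $P^s,P^u$ be the projectors of the splitting $E^s(p)\oplus E^u(p)$. Put $G_k(p):=DF^k(p)P^s$ for $k\ge0$ and $G_k(p):=-DF^k(p)P^u$ for $k<0$. Then
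\begin{align*}
\ell(p):=1+\Big(\sum_{k\in\bZ}\theta^{-2|k|}|G_k(p)|^2\Big)^{1/2}<\infty.
\end{align*}

We have $G_k(F(p))DF(p)=G_{k+1}(p)$, except at $k=-1$, where the two sides differ by $I$. Hence $\log\ell\circ F-\log\ell$ is bounded. By Birkhoff's theorem, $j^{-1}\log\ell(F^j(p))$ converges almost everywhere as $j\to\pm\infty$, and by recurrence the limits are zero. Therefore
\begin{align*}
\Gamma^*(p):=\theta^{-1}\sum_{j\in\bZ}\theta^{|j|}\ell(F^j(p))<\infty
\end{align*}
almost everywhere on $\cH_\theta$.

On an unperturbed orbit $X$ in $\cH_\theta$, the sequence $z_k=G_{k-j-1}(X_{j+1})h$ solves $Lz=g$ for the input equal to $h$ at time $j$ and zero elsewhere. By minimality of the least squares solution, $r_j\le\omega_{j+1}\ell(X_{j+1})$. Thus $\Gamma(X)\le\Gamma^*(X_{t+1})$, and
\begin{align*}
\bP_s(\Gamma>\bar\Gamma)\le\bP(x(0)\notin\cH_\theta)+\bar\varphi\operatorname{vol}\big(\cH_\theta\cap\{\Gamma^*>\bar\Gamma\}\big)
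\end{align*}
uniformly in $t$ and $K$. Insert this into \eqref{eq:up} with $\zeta=\eta d$ and $d\le1$. Let first $\eta\to0$, then $\bar\Gamma\to\infty$, and finally $\theta\to1$. The upper limit in the theorem is then at most $\bP(x(0)\in\cZ)$.

\subsection{Lower Bound}
(Step 3: an input that cannot be compensated) Let $E^\pm(p)$ be the space of vectors $a$ with $\sum_{k\ge0}|DF^{\pm k}(p)a|^2<\infty$. We show that $E^+\subset E^s$ almost everywhere, by an argument of Datko's type \cite{datko}.

On $E^+(p)$, denote this sum by $\|a\|_p^2$. Let $\beta(p)\in[1,\infty)$ be the smallest constant with $\|a\|_p^2\le\beta(p)|a|^2$ on $E^+(p)$; it is a measurable function of $p$. Then
\begin{align*}
\|DF(p)a\|_{F(p)}^2=\|a\|_p^2-|a|^2\le\mathrm e^{-1/\beta(p)}\|a\|_p^2.
\end{align*}
The Birkhoff averages of the positive bounded function $1/\beta$ have a positive limit almost everywhere. Hence $|DF^k(p)a|$ decays exponentially, and $a\in E^s(p)$. The same argument for $F^{-1}$ gives $E^-\subset E^u$.

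On $\cZ$, the space $E^s\oplus E^u$ is proper. By Fubini's theorem, there is a unit vector $a$ outside it for almost every $p\in\cZ$. For such $p$, let $L_p$ be the operator \eqref{eq:L} on $\bZ$ with $A_k=DF(F^k(p))$. Let $g_{-1}=a$ and $g_k=0$ otherwise. The equation $L_pz=g$ has no solution in $\ell_2$, since a solution would give $a=z_0-A_{-1}z_{-1}\in E^++E^-$.

Fix $\eta,\kappa>0$. There is then a finitely supported $\xi$ with
\begin{align}\label{eq:dual}
\xi_{-1}^\top a=1,\qquad\|L_p^\top\xi\|_2<\kappa.
\end{align}
Otherwise $L_p^\top\xi\mapsto\xi_{-1}^\top a$ would be a bounded functional, and the Riesz theorem would provide an $\ell_2$ solution.

(Step 4: detection) For fixed $\xi$, \eqref{eq:dual} holds on an open set of points $p$. By inner regularity, we can choose finitely many disjoint compact sets $\cK_j$ and sequences $\xi^j$ such that $\xi^j$ satisfies \eqref{eq:dual} on a neighborhood $O_j$ of $\cK_j$, and $\operatorname{vol}(\cZ\setminus\bigcup_j\cK_j)\le\kappa$. Fix $t$ and $K$ so large that the statistics
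\begin{align*}
T_j:=\sum_k(\xi_k^j)^\top\big(v(k+t+2)-f(v(k+t+1))\big)
\end{align*}
involve only times in $[0,K]$. Put $p:=F^{t+1}(x(0))$ and $s':=s_{t,\eta da}$.

Under both secrets, $x(k)$ and $v(k)$ lie within $c_1d$ of $f^k(x(0))$ for $k\le K$, with $c_1$ independent of $d$. Writing $Z_k=v(k)-x(k)$, Taylor's formula gives
\begin{align*}
T_j=(\xi^j_{-1})^\top e(t)+\sum_k(L_p^\top\xi^j)_k^\top Z_{k+t+1}+O(d^2),
\end{align*}
with a deterministic bound on the remainder. The first term is $0$ under $s$ and $\eta d$ under $s'$. Given $x(0)$, the components of the $Z_k$ are independent and centered, with variance at most $d^2/4$. If $p\in O_j$ and $d$ is small, Chebyshev's inequality shows that the test $T_j>\eta d/2$ errs with conditional probability at most $4\kappa^2/\eta^2$ under either secret.

Let $\cS$ be the event that, for some $j$, $v(t+1)$ is within $c_1d$ of $\cK_j$ and $T_j>\eta d/2$. For small $d$, the $2c_1d$-neighborhoods of the sets $\cK_j$ are disjoint and lie in the corresponding $O_j$. Using the invariance of $\cZ$, we obtain
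\begin{align*}
\bP_s(\cS)&\le4\kappa^2/\eta^2,\\
\bP_{s'}(\cS)&\ge\bP(x(0)\in\cZ)-\bar\varphi\kappa-4\kappa^2/\eta^2.
\end{align*}
Since $\kappa$ is arbitrary, $\sup_{d\le1}\delta^*(\eta d,d)\ge\bP(x(0)\in\cZ)$ for every $\eta>0$. Together with the upper bound, this proves the theorem. \hfill$\square$

\end{document}
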